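# How Often Must an Aerial Manipulator Switch Controllers to Keep Safe Contact with a Closed Surface?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many discrete controller switches an aerial manipulator needs to keep its tool aligned while the contact point moves over a curved surface. The arm is a serial chain able to reach every direction with a margin. Vehicle tilt and pointing error are each bounded by an angle smaller than π, and body collisions are not modeled.

On a strictly convex closed surface, the worst-case number of switches is given by an explicit count of the passages of the normal through the two vertical directions. The count is a lower bound for all causal controllers, whatever the dynamics. In a kinematic model with unlimited joint travel, one reactive controller attains it for all references at once, up to an arbitrarily small margin. This gives the optimal switching rate in closed form. Planners with full preview obey a corresponding lower bound. Finally, in the same kinematic model and for arms with enough total twist, switching can be avoided on a smooth closed surface if and only if it is not a topological sphere.

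## I. Introduction

Aerial manipulators are used to press sensors against tanks, vessels and other structures that are hard to reach. The tool must stay close to the surface normal while it exerts force. On a curved structure the normal keeps turning as the contact point moves, and a multirotor can follow it only through yaw, a limited tilt and the joints of its arm.

Chaikalis et al. [1] argue that such tasks should be handled by one continuous controller, since switching between planning and contact modes complicates safety and stability analysis. Their controller uses a control barrier function (CBF) that ties the allowed misalignment to the distance from the surface. They treat a fixed plane, and they set aside as a technicality the case in which its normal is parallel to the thrust axis.

On a closed surface this case cannot be set aside. Consider a vehicle with one pitch joint whose tool touches the top of a spherical tank. The contact point may leave the top along any meridian, and the vehicle must then yaw either left or right. No rule makes that choice continuously for all meridians. Additional joints can postpone the decision, but it is not evident for how long.

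This work determines when a decision becomes unavoidable. Each manipulator has two *reserves*, computed from the angles between its joint axes. A reserve starts being spent when the normal passes through a vertical direction, and it is measured by later passages from one vertical direction to the other. In the worst case, each exhausted reserve costs one switch. In the kinematic model with unlimited joints, and up to an arbitrarily small margin, nothing else costs a switch, however long the path is.

## II. Related Work and Contribution

CBF constraints are usually enforced through quadratic programs [2]. The resulting continuous feedback can have undesired equilibria [3], and [1] characterizes these for force exertion on a plane. Hysteresis is a known remedy for topological obstructions to continuous feedback, for example in attitude control [4]. These works do not ask for the least amount of switching.

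In kinematics, Gottlieb [5] showed that a revolute chain has no continuous global inverse for pointing. He also used the homology of the loop space to show that singularities must exist. Baker and Wampler [6] excluded cyclic and locally cyclic tracking algorithms. These results are qualitative, and are surveyed in [7]. Farber [8] and Pavešić [7], [9] count the continuous rules needed by point-to-point planners, and their cup-product method is used below. The problem here is different, because the target moves indefinitely and alignment must hold throughout.

The synthesis borrows two ideas. Chains are assembled recursively from triangles, in the spirit of the planar inverse kinematics of [10]. The history of the reference is compressed by a play, or backlash, operator [11].

The contributions are the following. Lower bounds hold for any dynamics, and controllers are constructed in a kinematic model with unlimited joints.

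- For every history of the inclination of the normal, the worst-case number of switches is determined up to an arbitrarily small margin. One controller attains it for all histories (Proposition 2).
- The optimal switching rate is found in closed form for every arm that reaches all directions with a margin (Proposition 3).
- A lower bound is proved for planners that know the whole reference in advance (Proposition 4).
- For arms with enough total twist, the closed surfaces that admit switch-free contact are classified (Proposition 5).

Section III fixes notation and Section IV states the problem. The controller is built in Section V and analyzed in Section VI. Section VII gives examples and Section VIII concludes. Propositions are proved in Appendix A and lemmas in Appendix B.

## III. Mathematical Notation

The unit sphere is $\mathbb S^2$, with angular distance $d$, and $\mathbb T^K$ is the torus of $K$ angles. A vertical unit vector $e$ is fixed below, and $\pm e$ are called the *poles*. The point with inclination $\varphi=d(e,\cdot)$ and longitude $\lambda$ is $\Pi(\varphi,\lambda)$. Rotation by $\alpha$ about $e$ is $\mathrm{Rot}(\alpha)$.

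The space of continuous paths in $\mathbb S^2$ from $a$ to $y$ is $\Omega(a,y)$, and $*$ denotes concatenation. Homology and cohomology have coefficients in $\mathbb Z_2$. Total variation is written $\mathrm{Var}$.

## IV. Problem Statement & Assumptions

The system is a multirotor carrying a serial arm with $n$ revolute joints. Prismatic joints do not affect directions and are ignored.

**Definition 1.** A *posture* $q$ consists of the vehicle attitude and the joint angles. Let $a_0$ be the thrust axis, $a_1,\dots,a_n$ the joint axes, and $a_{n+1}$ the tool direction, all as unit vectors. Choose the signs of $a_n,\dots,a_0$, in that order, so that the constant *twists*
$$l_i\triangleq d(a_i,a_{i+1}),\qquad i=0,\dots,n,$$
are at most $\pi/2$. Let $l_*\triangleq\max_i l_i$, and let $e$ be the value of $a_0$ in level flight. Given a tilt bound $\theta$ and a tolerance $\delta$, a posture is *admissible* for $y\in\mathbb S^2$ if
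$$d(e,a_0)\le\theta,\qquad d(a_{n+1},y)\le\delta.\qquad\square$$

**Definition 2.** Let $\Lambda\triangleq\sum_i l_i+\theta+\delta$. The *reserves* of the two poles are
$$R_e\triangleq\Lambda-2l_*,\qquad R_{-e}\triangleq\Lambda-\pi.\qquad\square$$

**Assumption 1.** Throughout, $\theta,\delta\in[0,\pi)$, $l_*>0$ and $\Lambda>\pi$. $\square$

Both reserves are then positive. If $\Lambda<\pi$, no posture is admissible for $-e$, so the last condition asks that every direction be reachable with a margin.

Until Subsection VI-C, the surface is smooth, closed and of positive curvature. The contact point $c(t)$ is then determined by the inward normal $\gamma(t)$. A *reference* is a path $\gamma:[0,\infty)\to\mathbb S^2$ with speed at most one that starts at a fixed point other than a pole. The speed bound only fixes the unit of time. References carry the topology of uniform convergence of $\gamma$ and $\dot\gamma$ on bounded intervals.

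**Definition 3.** A *controller* assigns to each reference a continuous motion $q(t)$, admissible for $\gamma(t)$ at all times, and a set of *switching times*. It must have two properties.

- *Causality.* References that agree on $[0,t]$ have the same motion and switching times on $[0,t]$.
- *Continuity between switches.* Suppose the members of a continuous family of references agree on $[0,s]$, and none has a switch in $[s,t]$. Then on $[s,t]$ the posture is jointly continuous in time and in the parameter of the family. $\square$

This covers closed loops that obey a well-posed differential equation between jumps. Their state may include the full rigid-body dynamics and any controller memory. Changing mode or calling a planner counts as a single switch, however much is decided at that instant.

The events that force switches are the following.

**Definition 4.** Let $\varepsilon\ge0$. An interval $[t_0,t]$ is an *$\varepsilon$-sweep* of $\gamma$ if there are a pole $p$, an integer $k\ge0$ and times $t_0\le t_1\le\dots\le t_k\le t$ such that
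$$d\big(\gamma(t_i),(-1)^ip\big)\le\varepsilon\quad(0\le i\le k),$$
$$U\triangleq k\pi+d\big((-1)^kp,\gamma(t)\big)>R_p-\varepsilon.\tag{1}$$
Let $N_\varepsilon(\gamma,T)$ be the largest number of pairwise disjoint $\varepsilon$-sweeps in $[0,T]$. $\square$

The count depends only on the inclination history of $\gamma$.

**Definition 5.** A *rotated copy* of $\gamma$ is a reference $\mathrm{Rot}(\alpha(t))\gamma(t)$, where $\alpha$ is piecewise constant, $\alpha(0)=0$, and $\alpha$ jumps only when $\gamma$ is at a pole. $\square$

A rotated copy has the same inclination and speed as $\gamma$. It is smooth if $\gamma$ is smooth and rests briefly at each pole visit.

The next assumption is used only to construct controllers.

**Assumption 2.** The vehicle position and the posture can follow any Lipschitz motion with tilt at most $\theta$. Yaw and joint angles are unlimited, and body collisions are disregarded. $\square$

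For $\theta=0$ this is the kinematic model of [1] without joint or rate limits. For $\theta>0$ it requires that tilt can be commanded.

## V. Controller Synthesis

The controller maintains a short curve on $\mathbb S^2$ that ends at $\gamma(t)$, called the *string*, and converts it into a posture. A switch untangles the string when it is about to become too long.

### A. The force exertion subtask

Let $Z$ be the signed distance of the tool tip from the tangent plane at $c(t)$. As in [1], the force law $F(Z)$ is unknown, continuous and nondecreasing, and equals the desired force $F_d$ only at $Z=Z_d$. The barrier of [1] is
$$B=Z-Z_d^*-\kappa_A\Big(V(X,Y)+\kappa_A^O\big(1-a_{n+1}^\top\gamma\big)\Big).$$
Here $Z_d^*<Z_d$, and $(X,Y)$ is the tangential position error. The function $V\ge0$ vanishes at the origin. The functions $\kappa_A,\kappa_A^O$ are strictly increasing and vanish at zero.

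The vehicle is translated so that the tip is at $c-Z\gamma$, where
$$\dot Z=-\kappa_F\big(Z,F(Z)-F_d\big).\tag{2}$$
This is the force law of [1]. The function $\kappa_F$ is continuous and has the sign of its second argument.

### B. From strings to postures

Let $\mathbb L$ be the circle of inclination $l_*$. Its distances to the poles are $m_e=l_*$ and $m_{-e}=\pi-l_*$. Therefore, for both poles,
$$W\triangleq\Lambda-l_*=m_p+R_p.\tag{3}$$

**Lemma 1.** Let Assumption 2 hold and $0<h<W$. There are numbers $0=s_0\le\dots\le s_m=h$ and a Lipschitz map $\Phi$ on the tuples $(y_0,\dots,y_m)$ with
$$y_0\in\mathbb L,\qquad d(y_{i-1},y_i)\le s_i-s_{i-1},$$
whose value is a posture admissible for $y_m$. $\square$

### C. The string between switches

Given $\varepsilon>0$, choose $0<\rho<\varepsilon/3$ such that $\gamma(0)$ is farther than $\rho$ from the poles and
$$R_p-3\rho>0,\qquad \mathrm{dist}(R_p-3\rho,\pi\mathbb Z)\ge3\rho\qquad(p=\pm e).\tag{4}$$
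Every sufficiently small $\rho$ qualifies. The closed balls of radius $\rho$ about the poles are the *caps*.

Time is divided into *epochs*, separated by resets. Consider an epoch that starts at $t_s$, with $\gamma(t_s)$ outside the caps, and write $\gamma=\Pi(\varphi,\lambda)$. Two signals are maintained.

The first follows the longitude except near the poles:
$$\dot w=\chi(\varphi)\dot\lambda,\qquad w(t_s)=0.$$
The smooth function $\chi$ has values in $[0,1]$, vanishes within $\rho/4$ of $0$ and $\pi$, and equals one on $[\rho/3,\pi-\rho/3]$. Away from the poles, put $\mu\triangleq\lambda-w$ modulo $2\pi$.

The second is a backlash variable $\sigma\in[0,\pi]$ with $\sigma(t_s)=l_*$. Let $u$ be zero on $[0,\rho/2]$, equal to $\pi$ on $[\rho,\pi]$, and affine in between. Set
$$\sigma(t)=\begin{cases}\min\{\sigma(s),\ \min_{[s,t]}u(\varphi)\}&\text{if }\varphi<\pi-\rho\text{ on }[s,t],\\[2pt] \max\{\sigma(s),\ \max_{[s,t]}(\pi-u(\pi-\varphi))\}&\text{if }\varphi>\rho\text{ on }[s,t].\end{cases}\tag{5}$$
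The rules agree where both apply. Thus $\sigma$ moves only while $\gamma$ is in a cap, and only toward that pole. It has reached the pole whenever $\gamma$ is within $\rho/2$ of it. In particular, **$\mu$ is constant on each time interval on which $0<\sigma<\pi$.**

**Definition 6.** The *string* at time $t$ is the curve
$$s\mapsto\Pi\big(\sigma(s),\,\mu(s)+w(t)\big),\qquad t_s\le s\le t,\tag{6}$$
followed by the meridian segment of longitude $\lambda(t)$ from inclination $\sigma(t)$ to $\varphi(t)$. $\square$

Wherever a longitude is undefined, the corresponding point is a pole, so the definition is unambiguous. The string starts on $\mathbb L$, ends at $\gamma(t)$, and consists of meridian segments.

### D. The switching controller

Let $p$ be the pole whose cap is entered first in the epoch. Let $k(t)$ count the subsequent alternations between the two caps. A switch occurs at the first time $\tau$ at which
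$$U(t)\triangleq k(t)\pi+d\big((-1)^{k(t)}p,\gamma(t)\big)\ \ge\ R_p-3\rho.\tag{7}$$

The function $U$ starts at $\rho$. It is continuous except for jumps from $j\pi-\rho$ to $j\pi+\rho$. By (4), equality holds in (7) at $\tau$, and $\gamma(\tau)$ is at least $3\rho$ from both poles. Hence $\sigma$ and $\mu$ are constant on $[\tau,\tau+\rho]$.

The reset occupies this interval and deforms the string in two steps.

1. On each component of $\{s\le\tau:0<\sigma(s)<\pi\}$, represent the constant angle $\mu(s)-\mu(\tau)$ by a number in $(-\pi,\pi]$. This is the discrete decision. During the first half of the reset, scale these numbers linearly to zero. The string then lies on the meridian $\lambda(t)$.
2. During the second half, replace $\sigma$ by $(1-v)\sigma+vl_*$, with $v$ rising linearly from 0 to 1. The final segment still joins the end of (6) to $\gamma(t)$.

At $\tau+\rho$ the string is the meridian segment from $\mathbb L$ to $\gamma$, and a new epoch begins.

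Take $h=W-2\rho$ in Lemma 1. Let $y_i(t)$ be the point at arclength $s_i$ along the string, or its endpoint if the string is shorter than $s_i$. The commanded posture is
$$q(t)=\Phi\big(y_0(t),\dots,y_m(t)\big).\tag{8}$$

**Lemma 2.** The string never has length greater than $h$. The points $y_i(t)$ are Lipschitz in time, with a constant independent of the reference. They are continuous between switches in the sense of Definition 3. $\square$

## VI. Controller Analysis

### A. Safety and force convergence

The first result shows that admissibility is the condition imposed by the barrier.

**Proposition 1.** Suppose $\delta_B\in(0,\pi)$ satisfies $\kappa_A(\kappa_A^O(1-\cos\delta_B))=Z_d-Z_d^*$.

(a) If $F=F_d$ and $B\ge0$, then $d(a_{n+1},\gamma)\le\delta_B$.

(b) Let Assumption 2 hold and $\delta\le\delta_B$, and let the tip start on the normal line with $Z(0)\ge Z_d$. Along any admissible Lipschitz motion, (2) keeps $B\ge0$ and gives $F\to F_d$. $\square$

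The choice $\delta=0$ needs no information about the force law.

### B. The number of switches

The following is the main result.

**Proposition 2.** Under Assumption 1:

(a) For every controller, reference $\gamma$ and time $T$, some rotated copy of $\gamma$ causes at least $N_0(\gamma,T)$ switches in $[0,T]$.

(b) If Assumption 2 also holds, (8) is a controller. For every $\gamma$ and $T$, it makes at most $N_\varepsilon(\gamma,T)$ switches in $[0,T]$. Its attitude and joint rates have a bound that depends on $\varepsilon$ but not on $\gamma$ or $T$.

(c) Fix $\gamma$, $T$ and $l_*$. For all $\Lambda$ outside a discrete subset of $(\pi,\infty)$, $N_\varepsilon(\gamma,T)=N_0(\gamma,T)$ for all small $\varepsilon$. $\square$

Apart from the ties in (c), $N_0$ is therefore the exact worst-case cost of an inclination history. Knowing that history in advance does not lower the cost, since (a) applies equally to controllers designed for it.

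The lower bound rests on three lemmas. The first reads the joint axes as a path on the sphere, called a *rope*.

**Lemma 3.** For each pole $p$ and each posture $q$ admissible for $y$, there is a broken geodesic $\Gamma_p(q,y)$ from $-p$ to $y$ of length at most $R_p+\pi$. It has a fixed number of arcs, each shorter than $\pi$, and its vertices are continuous in $(q,y)$. $\square$

The second collects classical facts about path spaces.

**Lemma 4.** Let $y\ne\pm a$ and $K\ge1$, and let $S\in(K\pi,(K+1)\pi)$ satisfy $\cos S=a^\top y$. The group $H^K(\Omega(a,y))$ has exactly one nonzero element $\omega$. Moreover:

(i) $\omega$ is nonzero on the torus $\mathbb T^K$ of paths made of $K$ arbitrary half great circles, alternating between $a$ and $-a$, followed by a fixed path to $y$.

(ii) $\omega$ vanishes on every family of broken geodesics with continuously varying vertices, arcs shorter than $\pi$, and lengths bounded by a constant less than $S$. $\square$

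The third says that the rotated copies of a sweep cannot be deformed into ropes.

**Lemma 5.** Every $0$-sweep contains a $0$-sweep $[t_0,t]$ with the same start, an earlier end, and $y=\gamma(t)$ not a pole. For such a sweep, put $t_{k+1}=t$ and
$$\gamma_\alpha=\mathrm{Rot}(\alpha_i)\gamma\ \text{ on }[t_i,t_{i+1}],\qquad \alpha=(\alpha_0,\dots,\alpha_k)\in\mathbb T^{k+1}.$$
Let $\omega$ be the nonzero class in $H^{k+1}(\Omega(-p,y))$. For every path $\eta$ from $-p$ to $p$, the map
$$g(\alpha)=\mathrm{Rot}(-\alpha_k)(\eta*\gamma_\alpha)\tag{9}$$
has $g^*\omega\ne0$. On the other hand, $\omega$ vanishes on every continuous family of rotated ropes $\Gamma_p$ ending at $y$. $\square$

The *switching rate* of a controller is $\limsup_{T\to\infty}M(T)/T$, where $M(T)$ is the supremum over references of the number of switches in $[0,T]$.

**Proposition 3.** Under Assumptions 1 and 2, the infimum of the switching rate over all controllers is $1/D$, where $u_p\triangleq\mathrm{dist}(R_p,2\pi\mathbb Z)$ and
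$$D=\min\Big\{R_e+u_e,\ \ R_{-e}+u_{-e},\ \ \pi+\tfrac12\big(R_e+R_{-e}-u_e-u_{-e}\big)\Big\}.\tag{10}$$
If some twist is a right angle, both reserves equal $R=\Lambda-\pi$, and $D=R+\mathrm{dist}(R,\pi\mathbb Z)$. $\square$

A planner sees the entire reference before moving, so it has no switching times. Following [8], its discontinuity is measured by its number of *rules*. A rule is an open set of references together with a continuous assignment of admissible motions on it. All motions start from one given posture.

**Proposition 4.** Any planner whose rules cover the rotated copies of $\gamma$ on $[0,T]$ has at least $N_0(\gamma,T)+1$ rules. $\square$

### C. Surfaces of arbitrary shape

Now let $\mathbb M\subset\mathbb R^3$ be any smooth, closed, connected surface, with inward normal $\nu$. References are contact paths $c(t)$ with speed at most one and a fixed start. Definition 3 applies with $\gamma=\nu\circ c$.

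**Proposition 5.**

(a) If $\mathbb M$ is homeomorphic to a sphere, the switching rates of all controllers have a positive lower bound that depends only on $\mathbb M$ and $\Lambda$.

(b) Otherwise, if Assumption 2 holds and $W>2\pi$, there is a controller that never switches and has bounded attitude and joint rates. $\square$

A surface with handles is thus easier than a ball, although its normal also takes every direction.

## VII. Examples

The values below are evaluations of the formulas. No experiments were performed.

### A. Orthogonal arms

Let all twists equal $\pi/2$, with $n\ge2$ and $\theta=\delta=0$. Then $R=(n-1)\pi/2$ and
$$D=\pi\lfloor n/2\rfloor.$$
Only every second joint improves the worst-case rate.

### B. Scanning a spherical tank

Let the reference go directly to a pole and then make $M$ pole-to-pole passes. Suppose $l_*=\pi/2$ and $R\notin\pi\mathbb Z$. Each sweep uses $\lceil R/\pi\rceil$ passes, so for small $\varepsilon$
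$$N_0=N_\varepsilon=\big\lfloor M/\lceil R/\pi\rceil\big\rfloor.$$
For $\theta+\delta=10^\circ$ the values are as follows.

| Arm | Reserve $R$ | Passes per switch | $D$ |
|---|---|---|---|
| Two parallel joints, twists $(90^\circ,0,90^\circ)$ | 10° | 1 | 20° |
| Two orthogonal joints | 100° | 1 | 180° |
| Three orthogonal joints | 190° | 2 | 200° |
| Four orthogonal joints | 280° | 2 | 360° |

The first row is a planar arm of the type used in [1]. Making its two axes perpendicular lowers the optimal switching rate by a factor of nine.

### C. Omnidirectional vehicles

A vehicle with unrestricted attitude can rotate rigidly with angular velocity $\gamma\times\dot\gamma$, and never needs to switch. By Proposition 2(a), no finite number of joints gives this property to a vehicle whose tilt bound is below $\pi$.

## VIII. Conclusion

On a strictly convex closed surface, switching is forced by passages of the normal through the vertical, the case set aside in [1]. The number of switches is the number of disjoint sweeps, up to an arbitrarily small margin. A controller built from one integrator and one backlash operator attains it.

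The counts are worst-case over longitudes. The lower bounds allow arbitrary dynamics and joint limits, while the matching controller is kinematic and assumes unlimited joints. The exact cost under joint limits, and the sharpness of Proposition 4, are not settled here.

## Appendix A - Proofs of Propositions

**Proof of Proposition 1.** (a) $F=F_d$ gives $Z=Z_d$. The claim follows from $V\ge0$ and the monotonicity of $\kappa_A$ and $\kappa_A^O$.

(b) The right side of (2) is continuous and has the sign of $Z_d-Z$. Hence $Z$ stays at or above $Z_d$ and converges to it. Since $X=Y=0$ and $\delta\le\delta_B$, it follows that $B\ge Z-Z_d\ge0$. $\square$

**Proof of Proposition 2.** (a) Take $N_0$ disjoint sweeps, shortened as in Lemma 5, and treat them in order. Suppose the rotated copy has been fixed up to the start of the sweep $[t_0,t]$. Continue it by $\gamma_\alpha$, and by $\mathrm{Rot}(\alpha_k)\gamma$ after $t$. This is a continuous family of references that agree on $[0,t_0]$.

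Suppose no member switches in $[t_0,t]$. Then the postures $q_\alpha(s)$ are jointly continuous, and
$$G_s(\alpha)=\mathrm{Rot}(-\alpha_k)\Big(\Gamma_p\big(q_\alpha(s),\gamma_\alpha(s)\big)*\gamma_\alpha|_{[s,t]}\Big),\qquad t_0\le s\le t,\tag{11}$$
is a homotopy of maps $\mathbb T^{k+1}\to\Omega(-p,y)$.

By causality, the rope at $s=t_0$ does not depend on $\alpha$. Thus $G_{t_0}$ has the form (9), and $G_{t_0}^*\omega\ne0$. But $G_t$ is a family of rotated ropes, so $G_t^*\omega=0$. This is a contradiction.

Hence some member switches in $[t_0,t]$. Fix it and pass to the next sweep. By causality, later choices do not remove this switch.

(b) Lemmas 1 and 2 give admissibility, continuity between switches and the rate bound. The construction is causal. In each epoch that ends with a switch, the interval from the first cap entry to the switch is an $\varepsilon$-sweep, because $3\rho<\varepsilon$. These intervals are disjoint.

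(c) An $\varepsilon$-sweep can be truncated at the first $t_i$ with $i\pi>R_p$, if there is one. So one may assume
$$k\le R_p/\pi+1.\tag{12}$$

The integer $N_\varepsilon\ge N_0$ is nondecreasing in $\varepsilon$. Suppose $N_\varepsilon\ge N$ for all $\varepsilon>0$. Along a sequence $\varepsilon\to0$, the poles and integers $k$ of the $N$ sweeps are constant and their times converge. The limit intervals have disjoint interiors, exact pole visits, and $U\ge R_p$.

For any $\Lambda'\in(\pi,\Lambda)$ they are $0$-sweeps, and by Lemma 5 they can be shortened to be disjoint. Hence $N$ is at most the value of $N_0$ at $\Lambda'$.

As a function of $\Lambda$, $N_0$ is nonincreasing and integer valued. It is at most $T/(\Lambda-\pi)$, because a $0$-sweep lasts longer than $R_p$. Its jumps are therefore isolated in $(\pi,\infty)$, and away from them $N\le N_0$. $\square$

**Proof of Proposition 3.** In (1), $d(\gamma(t),p)=\mathrm{dist}(U,2\pi\mathbb Z)$. For either pole $p'$, the quantity $U+d(\gamma(t),p')$ is therefore a nondecreasing, 2-Lipschitz function of $U$. Its value at $U=R_p$ is
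$$C(p,p)=R_p+u_p,\qquad C(p,-p)=R_p+\pi-u_p.$$
These are edge weights of a directed graph on the two poles. The three terms of (10) are the mean weights of its three simple cycles.

Consider consecutive disjoint $\varepsilon$-sweeps that start near $p$ and $p'$. Since the speed is at most one, their starting times differ by at least
$$k(\pi-2\varepsilon)+(U-k\pi-\varepsilon)+\big(d(\gamma(t),p')-\varepsilon\big)\ \ge\ C(p,p')-C_0\varepsilon.$$
By (12), $C_0$ depends only on $\Lambda$. A walk in the graph splits into simple cycles and at most one further edge. Hence, for small $\varepsilon$,
$$T\ge(N_\varepsilon-2)(D-C_0\varepsilon).$$
Proposition 2(b) now shows that the infimum of the rate is at most $1/D$.

Conversely, fix $\beta>0$ and repeat a cycle of mean weight $D$. For an edge $(p,p')$, leave $p$ along a great circle for a length $R_p+\beta$, take a shortest path to $p'$, and wait for a time $\beta$. This produces a $0$-sweep within time $C(p,p')+3\beta$, and successive sweeps are disjoint. By Proposition 2(a), every controller has rate at least $1/(D+3\beta)$.

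If $l_*=\pi/2$, the reserves coincide and (10) reduces to $R+\min(u_e,\pi-u_e)$, which is the stated formula. $\square$

**Proof of Proposition 4.** Take $N=N_0$ disjoint sweeps as in Lemma 5, with poles $p_j$, tori $\mathbb T_j$ and classes $\omega_j$. Keep the last rotation of each sweep until the next sweep begins. Then $\mathbb T=\mathbb T_1\times\dots\times\mathbb T_N$ parametrizes rotated copies of $\gamma$.

Define a path $g_j(\alpha)$ in three steps. Start with the rope $\Gamma_{p_j}$ of the initial posture. Append the reference up to the end of sweep $j$. Rotate the result back by the last angle of that sweep.

The map $g_j$ depends only on the first $j$ factors. With the first $j-1$ fixed, it has the form (9). By the Künneth formula, $g_j^*\omega_j$ is the top class of $\mathbb T_j$ plus terms of positive degree in the earlier factors. Those terms are annihilated by the top class of $\mathbb T_1\times\dots\times\mathbb T_{j-1}$. By induction,
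$$g_1^*\omega_1\smile\dots\smile g_N^*\omega_N\ne0.\tag{13}$$

On the domain of any one rule, the homotopy (11), started at $s=0$, deforms each $g_j$ into rotated ropes. So each $g_j^*\omega_j$ vanishes on that domain. If $N$ open domains covered $\mathbb T$, the $j$-th factor in (13) would lift to cohomology relative to the $j$-th domain. The product would then come from $H^*(\mathbb T,\mathbb T)=0$, contradicting (13). $\square$

**Proof of Proposition 5.** (a) Choose a diffeomorphism $f:\mathbb S^2\to\mathbb M$ and let $f(a)=c(0)$. The Gauss map of an embedded sphere has degree $\pm1$. Hence $\nu\circ f$ is a homotopy equivalence, and it induces homotopy equivalences of path spaces.

Choose an even $K$ with $K\pi>\Lambda+\pi/2$. Map by $f$ the torus of loops made of $K$ half great circles between $a$ and $-a$. The resulting contact loops can all be traversed in a common time $T_K$. By Lemma 4(i), their normal paths carry the nonzero homology class of degree $K$.

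Suppose that, after some history ending at $c(0)$, none of these loops causes a switch. Precede their normal paths by the current rope $\Gamma_{-e}$, and follow them by a fixed arc of length at most $\pi/2$ to a point of the equator. The homotopy (11), without the rotation, deforms this family into broken geodesics of length at most $\Lambda+\pi/2<K\pi$. This contradicts Lemma 4(ii).

Repeating the argument, with unit pauses between loops, gives a rate of at least $1/(T_K+1)$.

(b) The surface has a metric of constant curvature $0$ or $-1$. Its universal cover $\widetilde{\mathbb M}$ therefore has a unit tangent field with bounded covariant derivative: a constant field in the plane, or $y\,\partial_y$ in the upper half-plane.

Normalize this field in the metric induced from $\mathbb R^3$ and complete it with $\nu$ to an orthonormal frame. By compactness of $\mathbb M$, the frame has bounded derivative. It lifts to a Lipschitz map $Q$ from $\widetilde{\mathbb M}$ to the unit quaternions, with $P(Q)=\nu$. Here $P(Q)=Q\mathbf kQ^{-1}$ is the Hopf map, which is 2-Lipschitz.

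By Sard's theorem, $\nu$ has a regular value $y$ with $h\triangleq d(\mathbb L,y)+2\pi<W$. Fix $Q_0$ with $P(Q_0)=y$. Take disjoint small discs about the finitely many points of $\nu^{-1}(y)$, with bump functions equal to one at those points.

On each lifted disc, multiply $Q$ on the right by $\exp(\beta\mathbf k)$, where $\beta$ is the bump times a constant in $[-\pi,\pi]$. Choose the constant so that $Q=Q_0$ at the center. The modified map is still Lipschitz and still satisfies $P(Q)=\nu$.

The modified map stays a positive distance from $-Q_0$. Within a fixed small radius of the centers it is close to $Q_0$. Elsewhere, $\nu$ is bounded away from $y=P(-Q_0)$. So the shortest arc from $Q_0$ to $Q(x)$ is unique and Lipschitz in $x$.

Parametrize this arc uniformly over an interval of length $2\pi$ and project it by $P$. Precede it by a fixed shortest arc from $\mathbb L$ to $y$. The result is a 1-Lipschitz curve on $[0,h]$ that ends at $\nu(x)$. Sampling it at the $s_i$ and applying Lemma 1 gives an admissible posture that is a Lipschitz function of $x\in\widetilde{\mathbb M}$. The controller evaluates this function along the lift of the contact path. $\square$

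## Appendix B - Proofs of Lemmas

**Proof of Lemma 1.** If $l_i=0$ with $i<n$, lock joint $i+1$. If the last twist is zero, lock the last joint. Repeating this removes the zero twists without changing the others, so assume all twists are positive.

The pair $(a_i,a_{i+1})$ then determines the orientation of body $i$. Consequently, any chain of unit vectors with consecutive distances $l_i$ determines a posture, and does so smoothly.

One fact about triangles is needed. If $0<l\le l_*$ and $|d(a,y)-l_*|<l$, there is a nondegenerate spherical triangle on the base $ay$ whose other sides are $l$ and $l_*$, in either prescribed order. Its apex to the left of the base depends smoothly on $(a,y)$.

*Claim.* The twists other than one copy of $l_*$ can be ordered as $b_1,\dots,b_n$ so that the following holds. From data with $d(a_0,y_0)=l_*$ and $d(y_{i-1},y_i)<b_i$, one can smoothly construct a chain that starts at $a_0$ and has $a_{n+1}=y_n$.

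For $n=0$, take $a_1=y_0$. For $n\ge1$ there are two cases.

- *Some $l_j$ with $j\ge1$ equals $l_*$.* Put $b_1=l_0$. The triangle on $a_0y_1$ gives $a_1$ with $d(a_0,a_1)=l_0$ and $d(a_1,y_1)=l_*$. Apply the claim to the twists $l_1,\dots,l_n$ and the data $a_1,y_1,\dots,y_n$.
- *Otherwise $l_0=l_*$.* Put $b_1=l_n$. The triangle on $a_0y_1$ gives $y_1'$ with $d(a_0,y_1')=l_*$ and $d(y_1',y_1)=l_n$. Obtain $y_i'$ from $y_{i-1}'$ by the smallest rotation that takes $y_{i-1}$ to $y_i$. Then $d(y_i',y_i)=l_n$ and $d(y_{i-1}',y_i')\le d(y_{i-1},y_i)$. Apply the claim to $l_0,\dots,l_{n-1}$ and $a_0,y_1',\dots,y_n'$. This gives $a_n=y_n'$, and $a_{n+1}=y_n$ completes the chain.

The claim follows by induction. Now take $a_0=e$ and $m=n+2$. Let the increments $s_i-s_{i-1}$ be $h/W$ times $b_1,\dots,b_n,\theta,\delta$.

The claim points the tool at $y_n$ with zero tilt. Rotate the whole system by the smallest rotation from $y_n$ to $y_{n+1}$. The tilt is then at most $\theta$, and the tool is within $\delta$ of $y_{n+2}$. The map is smooth near its compact domain, and hence Lipschitz. $\square$

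**Proof of Lemma 2.** *Length.* The string changes longitude only at the poles, so its length is $\mathrm{Var}(\sigma)+|\sigma(t)-\varphi(t)|$. Before a cap is entered, this equals $|l_*-\varphi|\le\max_p m_p\le W-3\rho$.

Afterwards, $\sigma$ consists of $k+1$ monotone legs, each directed toward the most recently visited pole. Let $\xi$ be the remaining distance from $\sigma(t)$ to the inclination of $(-1)^kp$. Then
$$\mathrm{Var}(\sigma)\le m_p+k\pi-\xi,\qquad|\sigma(t)-\varphi(t)|\le\xi+d\big((-1)^kp,\gamma(t)\big).$$
By (3) and (7), the length is at most $m_p+U\le W-3\rho$.

During a reset, the motion of $\gamma$ adds at most $\rho$. Step 1 does not change the length. In step 2 the length is convex in $v$, and equals $|l_*-\varphi|$ at $v=1$. So it never exceeds $h$.

*Speed.* One has $|\dot w|\le1/\sin(\rho/4)$ and $|\dot\sigma|\le2\pi/\rho$. In the frame rotating with $w$, the curve (6) changes only by growing at its end, at bounded speed.

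On a sufficiently short time interval, one of two cases holds. Either $\mu$ is constant, and the final segment slides along a fixed meridian with bounded endpoint speeds. Or $\gamma$ is within $\rho/2$ of a pole, and the final segment is the short arc from that pole to a point of bounded speed. In both cases the points $y_i$ have bounded speed.

During a reset, the string has at most $R_p/\pi+2$ meridian segments, whose longitudes and end inclinations change at bounded rates. The strings agree, as curves parametrized by arclength, at both ends of the reset.

*Continuity.* The members of a family as in Definition 3 share their last switch and its decision. The signal $w$ is the integral of a smooth one-form along $\gamma$, so it is continuous in the reference.

Near a given reference, one partition of time serves for all references in (5). On each piece, $\sigma$ is a running minimum or maximum. Hence $\sigma$ and its running variation depend continuously on the reference, uniformly in time. So does the string, because (6) rests at a pole whenever $\gamma$ is near that pole. Uniform convergence of curves and of their arclength functions implies convergence of the points $y_i$. $\square$

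**Proof of Lemma 3.** For $p=-e$, join the vertices
$$e,\ a_0,\ \dots,\ a_{n+1},\ y.$$
The length is at most $\Lambda=R_{-e}+\pi$.

For $p=e$, fix $j$ with $l_j=l_*$ and join
$$-e,\ -a_0,\ \dots,\ -a_j,\ a_{j+1},\ \dots,\ a_{n+1},\ y.$$
One arc changes length, from $l_*$ to $\pi-l_*<\pi$. The total is at most $\Lambda+\pi-2l_*=R_e+\pi$. $\square$

**Proof of Lemma 4.** By the Bott–Samelson theorem [12], the homology of the loop space of $\mathbb S^2$ under concatenation is $\mathbb Z_2[x]$. The generator $x$ has degree one, and is represented by any circle of loops that covers the sphere with degree $\pm1$. Appending a fixed path is a homotopy equivalence onto $\Omega(a,y)$. This gives the first statement.

(i) At each visit of $-a$, insert a fixed half great circle to $a$ followed by its reverse. The family becomes a product of $K$ circles of loops, each representing $x$, followed by a fixed path. It represents $x^K\ne0$.

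(ii) Theorem 16.3 of [13] states the following for non-conjugate points of a complete Riemannian manifold. The space of piecewise smooth paths between them with energy at most $b^2$ has the homotopy type of a finite CW complex. This complex has one cell for each geodesic in the space, of dimension equal to its index.

Here there is one geodesic with length in each interval $(i\pi,(i+1)\pi)$, and its index is $i$. The geodesic of index $K$ has length $S$. For $b<S$ the complex therefore has dimension below $K$. Parametrized at constant speed, the given family maps continuously into such a space, so $\omega$ vanishes on it. $\square$

**Proof of Lemma 5.** Write $r=d((-1)^kp,\gamma(t))$. If $r=0$, then $k\ge1$, because $R_p>0$. In that case end the sweep at $t_k$ and replace $k$ by $k-1$, so that $r=\pi$. Now $r>0$. By the intermediate value theorem, the end can be moved earlier so that $r$ decreases slightly and (1) still holds. Then $0<r<\pi$.

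Since $\mathbb S^2$ is simply connected, $\eta$ and the $k$ pole-to-pole pieces of $\gamma$ can each be deformed, with fixed ends, to the meridian of longitude zero. Rotating these deformations shows that $g$ is homotopic to the family of $k+1$ meridians with longitudes
$$(-\alpha_k,\ \alpha_0-\alpha_k,\ \dots,\ \alpha_{k-1}-\alpha_k),$$
followed by the fixed path $\gamma|_{[t_k,t]}$. This change of angles is an automorphism of $\mathbb T^{k+1}$. Lemma 4(i), with $a=-p$ and $K=k+1$, gives $g^*\omega\ne0$.

Finally, $\cos((k+1)\pi+r)=-p^\top y$. So $S=(k+1)\pi+r$, which exceeds $R_p+\pi$ by (1). Lemmas 3 and 4(ii) show that $\omega$ vanishes on families of rotated ropes. $\square$
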